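\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{url}
\begin{document}
\title{Logarithm of the ratio of two central order statistics:\\ asymptotic normality by dominated convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jordanova and Stehl\'\i k (2019) showed that the logarithm of the ratio of two central order statistics is asymptotically normal, and used it to estimate the index of a regularly varying tail. We give a short, self-contained proof, which assumes only that the distribution function has a positive derivative at the two quantiles involved. One exact Taylor identity supplies both the limit of the rescaled density of two uniform order statistics and an integrable bound for it. The theorem then follows by dominated convergence. We use no central limit theorem, delta method, Stirling's formula or separate tail estimate. The same density also gives the exact distribution, mean and variance in the Pareto case.
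\end{abstract}

\section*{HISTORY OF THE PROBLEM}

A cumulative distribution function (c.d.f.) $F$ has a regularly varying tail of index $-\alpha<0$ when $[1-F(tx)]/[1-F(t)]\to x^{-\alpha}$ as $t\to\infty$, for each $x>0$. The classical estimators of Hill (1975) \cite{Hill} and Pickands (1975) \cite{Pickands} recover $\alpha$ from the largest observations. Jordanova and Stehl\'\i k (2019) \cite{JS19} work instead with the logarithm of a ratio of two central order statistics. Their main result, Theorem 1 below, is its asymptotic normality for a general $F$. They apply it to Pareto samples, and treat further families in \cite{JS20}.

Their proof quotes the joint asymptotic normality of sample quantiles, which goes back to Smirnov \cite{Smirnov} and Mosteller (1946) \cite{Mosteller}, and then applies the multivariate delta method. The difficulty lies in the quoted theorem, for which there are three usual routes. The first counts the observations below a moving level and applies a central limit theorem to the counts, see Smirnov (1949) \cite{Smirnov} and Ghosh (1971) \cite{Ghosh}. The second represents the order statistics through sums of independent exponential variables, and then uses a central limit theorem and the delta method, see R\'enyi (1953) \cite{Renyi} and Ferguson (1996) \cite{Ferguson}, Chapter 13. Ferguson's version is the simplest earlier proof known to us. The third expands the density, with the help of Stirling's formula or of a separate estimate outside a central region, see Mosteller \cite{Mosteller}, Reiss (1989) \cite{Reiss}, Chapter 4, and Ouimet (2022) \cite{Ouimet}. The last two works also obtain error bounds.

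Our argument belongs to the third route, and its ingredients are classical. Expanding a high power of a function about its maximum is Laplace's method, see e.g. Johnson (1967) \cite{Johnson}. Leaving the normalizing constant unevaluated is a familiar device, used for order statistics in \cite{Reiss}. It is also well known that a strongly log-concave function lies below a Gaussian one. The closest short argument we know is Woodroofe's sketch \cite{Woodroofe} for the median of a density continuous at that point, which combines Taylor expansion, dominated convergence and Stirling's formula. What we add is the arrangement: the single identity (\ref{key}), valid on the whole support, allows us to pass to the limit directly in the law of the final statistic. The next section contains this proof. The section after it derives the Pareto results. The theorems are those of \cite{JS19} and keep their numbers.

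Below, $X_{(1,n)}\le\dots\le X_{(n,n)}$ are the order statistics of $n$ independent observations with c.d.f. $F$, and $U_{(1,n)}\le\dots\le U_{(n,n)}$ are those of a uniform sample on $(0,1)$. The quantile function $F^\leftarrow(u)=\inf\{t:F(t)\ge u\}$, $0<u<1$, is nondecreasing and satisfies
\begin{equation}\label{inverse}
F^\leftarrow(u)\le t\iff u\le F(t).
\end{equation}
Hence we may take $X_{(i,n)}=F^\leftarrow(U_{(i,n)})$ for all $i$. We write $\mathbb D$ for the variance, $\stackrel d\to$ for convergence in distribution, $H_{n,m}=\sum_{l=1}^n l^{-m}$ (zero when $n=0$), and $H_n=H_{n,1}$. For a fixed integer $s\ge2$ and $n=(s+1)k-1$, the statistics studied in \cite{JS19} are
$$L_{k,s}=\log\frac{X_{(ks,n)}}{X_{(k,n)}},\qquad Q_{k,s}=\frac{L_{k,s}}{H_{ks-1}-H_{k-1}},\qquad Q^*_{k,s}=\frac{L_{k,s}}{\log s}.$$

\section*{GENERAL RESULTS}

We need two textbook facts, and include their proofs.

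\medskip\noindent{\bf Lemma.}
\begin{description}
\item[i)] For $1\le i<j\le n$, the density of $(U_{(i,n)},U_{(j,n)})$ is proportional to
\begin{equation}\label{density}
u^{i-1}(v-u)^{j-i-1}(1-v)^{n-j},\qquad 0<u<v<1.
\end{equation}
\item[ii)] If $0<r<1$, $\xi=F^\leftarrow(r)$ and $F'(\xi)=c\in(0,\infty)$, then $\sqrt n\,[F^\leftarrow(r+x/\sqrt n)-\xi]\to x/c$ as $n\to\infty$, for every real $x$.
\end{description}

\noindent{\bf Proof:} {\bf i)} By symmetry, the ordered sample is uniform on $\{0<u_1<\dots<u_n<1\}$. Fix $u_i=u$ and $u_j=v$, and integrate out the rest: $m$ increasing coordinates in an interval of length $\ell$ fill the volume $\ell^m/m!$.

{\bf ii)} Since $F$ is continuous at $\xi$, we have $F(\xi)=r$. By (\ref{inverse}), the quantity in question is at most $t$ if and only if $x\le\sqrt n\,[F(\xi+t/\sqrt n)-F(\xi)]$. The right side tends to $ct$. So the inequality eventually holds if $t>x/c$, and eventually fails if $t<x/c$. \hfill Q.E.D.

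\medskip
Put $p=\frac1{s+1}$, $q=\frac s{s+1}$, $\xi_1=F^\leftarrow(p)$ and $\xi_2=F^\leftarrow(q)$. The next statement makes sense only when $\log(\xi_2/\xi_1)$ is defined, so it is understood that $\xi_1\xi_2>0$. On samples for which the logarithm $L_{k,s}$ is undefined, we give $T_{k,s}$ any fixed value.

\medskip\noindent{\bf Theorem 1.} Let $s\ge2$ be an integer and $n=(s+1)k-1$. Suppose that $F$ has finite positive derivatives $f(\xi_1)$ and $f(\xi_2)$ at $\xi_1$ and $\xi_2$, and set $a=\xi_1f(\xi_1)$, $b=\xi_2f(\xi_2)$. Then, as $k\to\infty$,
$$T_{k,s}:=\sqrt n\left[\log\frac{X_{(ks,n)}}{X_{(k,n)}}-\log\frac{\xi_2}{\xi_1}\right]\stackrel d\to N(0,V),\qquad V=\frac1{(s+1)^2}\left(\frac s{a^2}-\frac2{ab}+\frac s{b^2}\right).$$

\noindent{\bf Proof:} Let $\varphi$ be bounded and continuous. Take $i=k$ and $j=ks$ in (\ref{density}), and substitute $u=p+x/\sqrt n$, $v=q+y/\sqrt n$. Constant factors cancel in the quotient
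\begin{equation}\label{quotient}
\mathbb E\,\varphi(T_{k,s})=\frac{\iint\varphi(t_k)\,w_k\,dx\,dy}{\iint w_k\,dx\,dy},
\end{equation}
where the integrands vanish outside $\{0<u<v<1\}$, and on this set
$$t_k=\sqrt n\,\log\frac{F^\leftarrow(v)/\xi_2}{F^\leftarrow(u)/\xi_1},\qquad
w_k=(v-u)^{s-2}\left[\frac up\left(\frac{v-u}{q-p}\right)^{s-1}\frac{1-v}{1-q}\right]^{k-1}.$$

To each of the three fractions in $w_k$ apply Taylor's formula
$$\log\frac z{z_0}=\frac{z-z_0}{z_0}-\frac{(z-z_0)^2}{2\theta^2},\qquad \theta\text{ between }z\text{ and }z_0.$$
Since $q-p=(s-1)p$ and $1-q=p$, the linear terms in the logarithm of the square bracket add up to $[x+(y-x)-y]/(p\sqrt n)=0$. We are left with the exact identity
\begin{equation}\label{key}
w_k=(v-u)^{s-2}\exp\left\{-\frac{k-1}{2n}\left[\frac{x^2}{\theta_1^2}+\frac{(s-1)(y-x)^2}{\theta_2^2}+\frac{y^2}{\theta_3^2}\right]\right\},\qquad \theta_1,\theta_2,\theta_3\in(0,1).
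\end{equation}
For $k\ge2$ we have $(k-1)/n\ge p/2$, so (\ref{key}) gives the integrable bound $w_k\le e^{-p(x^2+y^2)/4}$ on the whole plane.

Now fix $(x,y)$ and let $k\to\infty$. Then $0<u<v<1$ eventually, $(k-1)/n\to p$, and $(\theta_1,\theta_2,\theta_3)\to(p,(s-1)p,p)$. So (\ref{key}) also gives
$$w_k\to(q-p)^{s-2}\exp\left\{-\frac{s+1}{2(s-1)}\,(sx^2-2xy+sy^2)\right\}.$$
This is a positive multiple of the density of a centered normal vector $(Z_1,Z_2)$ with covariance matrix
$$\frac{s-1}{s+1}\begin{pmatrix}s&-1\\-1&s\end{pmatrix}^{-1}=\frac1{(s+1)^2}\begin{pmatrix}s&1\\1&s\end{pmatrix}.$$
By part ii) of the Lemma,
$$t_k=\sqrt n\,\log\frac{1+[y/b+o(1)]/\sqrt n}{1+[x/a+o(1)]/\sqrt n}\to\frac yb-\frac xa.$$
Dominated convergence in both integrals of (\ref{quotient}) yields $\mathbb E\,\varphi(T_{k,s})\to\mathbb E\,\varphi(Z_2/b-Z_1/a)$. The variable $Z_2/b-Z_1/a$ is centered normal with variance $V$. \hfill Q.E.D.

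\medskip
Dividing $T_{k,s}$ by $\sqrt n$ gives weak consistency. This covers in particular almost surely positive observations, for which $\xi_1,\xi_2>0$.

\medskip\noindent{\bf Theorem 2.} Under the assumptions of Theorem 1, $L_{k,s}\to\log(\xi_2/\xi_1)$ in probability as $k\to\infty$.

\section*{PARETO CASE}

From now on $F(x)=1-(\delta/x)^\alpha$ for $x>\delta$, and $F(x)=0$ otherwise, where $\alpha,\delta>0$. Thus $F^\leftarrow(u)=\delta(1-u)^{-1/\alpha}$. The finite sample results are derived in \cite{JS19} from known properties of exponential order statistics. They can also be read from (\ref{density}), by the standard change of variables for ratios of uniform order statistics.

\medskip\noindent{\bf Theorem 3.} For a Pareto sample and $1\le i<j\le n$, put $L=\log(X_{(j,n)}/X_{(i,n)})$.
\begin{description}
\item[i)] $L=-\frac1\alpha\log\rho$, where $\rho$ has the Beta$(n-j+1,\,j-i)$ distribution. The law of $L$ is that of the $(j-i)$-th smallest of $n-i$ independent exponential variables with rate $\alpha$, and its density is
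$$\frac{\alpha\,(n-i)!}{(j-i-1)!\,(n-j)!}\,(1-e^{-\alpha x})^{j-i-1}e^{-\alpha(n-j+1)x},\qquad x>0.$$
\item[ii)] $\mathbb EL=(H_{n-i}-H_{n-j})/\alpha$ and $\mathbb DL=(H_{n-i,2}-H_{n-j,2})/\alpha^2$.
\end{description}

\noindent{\bf Proof:} {\bf i)} We have $L=-\frac1\alpha\log\rho$ with $\rho=(1-U_{(j,n)})/(1-U_{(i,n)})$. The substitution $1-v=(1-u)r$, with Jacobian $1-u$, turns (\ref{density}) into the product
$$u^{i-1}(1-u)^{n-i}\cdot r^{n-j}(1-r)^{j-i-1},\qquad (u,r)\in(0,1)^2.$$
Hence $\rho$ has the stated Beta law, and $r=e^{-\alpha x}$ gives the density of $L$. The volume count in the Lemma, with one coordinate fixed instead of two, shows that $U_{(j-i,n-i)}$ has density proportional to $u^{j-i-1}(1-u)^{n-j}$. So it is distributed as $1-\rho$. Apply the exponential quantile function $u\mapsto-\frac1\alpha\log(1-u)$ to both variables.

{\bf ii)} Euler's integral $\int_0^1r^{z-1}(1-r)^{d-1}dr=(d-1)!/[z(z+1)\cdots(z+d-1)]$, valid for $z>0$ and $d\in\mathbb N$, gives
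$$\log\mathbb E\,e^{tL}=\log\mathbb E\,\rho^{-t/\alpha}=-\sum_{m=n-j+1}^{n-i}\log\left(1-\frac t{\alpha m}\right),\qquad t<\alpha.$$
The first two derivatives at $t=0$ are the mean and the variance. \hfill Q.E.D.

\medskip
The bias and the variance of the two estimators of $1/\alpha$ follow.

\medskip\noindent{\bf Corollary.} Let $h_k=H_{ks-1}-H_{k-1}$ and $g_k=H_{ks-1,2}-H_{k-1,2}$. For a Pareto sample of size $n=(s+1)k-1$,
$$\mathbb EQ_{k,s}=\frac1\alpha,\qquad\mathbb DQ_{k,s}=\frac{g_k}{\alpha^2h_k^2},\qquad
\mathbb EQ^*_{k,s}=\frac{h_k}{\alpha\log s},\qquad\mathbb DQ^*_{k,s}=\frac{g_k}{\alpha^2(\log s)^2}.$$
Both estimators tend to $1/\alpha$ in mean square as $k\to\infty$.

\medskip\noindent{\bf Proof:} Take $i=k$ and $j=ks$ in Theorem 3. The Riemann sums $h_k=\sum_{m=k}^{ks-1}1/m$ tend to $\int_1^sdt/t=\log s$, and $g_k\le(s-1)/k\to0$. \hfill Q.E.D.

\medskip
Finally, we specialize Theorem 1 to get the limits behind the confidence intervals for $\alpha$ in \cite{JS19}.

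\medskip\noindent{\bf Theorem 4.} For a Pareto sample of size $n=(s+1)k-1$, $s\ge2$, as $k\to\infty$,
\begin{align*}
\sqrt n\left[L_{k,s}-\frac{\log s}\alpha\right]&\stackrel d\to N\left(0,\frac{s^2-1}{s\alpha^2}\right),\\
\sqrt n\,h_k\left[\alpha Q_{k,s}-\frac{\log s}{h_k}\right]&\stackrel d\to N\left(0,\frac{s^2-1}s\right),\\
\sqrt n\left[\alpha Q^*_{k,s}-1\right]&\stackrel d\to N\left(0,\frac{s^2-1}{s(\log s)^2}\right).
\end{align*}

\noindent{\bf Proof:} Here $\xi_2/\xi_1=s^{1/\alpha}$, and $xf(x)=\alpha[1-F(x)]$ for $x>\delta$. Thus $a=\alpha s/(s+1)$, $b=\alpha/(s+1)$ and $V=(s^2-1)/(s\alpha^2)$. The three left sides equal $T_{k,s}$, $\alpha T_{k,s}$ and $\alpha T_{k,s}/\log s$, so Theorem 1 applies. \hfill Q.E.D.

\section*{CONCLUSIONS}

Written out in full, the simplest earlier proof of Theorem 1 known to us has five ingredients: the density of uniform order statistics, their representation by exponential sums, the multivariate central limit theorem, the delta method, and the derivative of the quantile function. The present proof keeps the first and the last, which form the Lemma. It replaces the other three by the identity (\ref{key}) and dominated convergence.

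Three features also make it shorter than the usual density proofs. The quotient (\ref{quotient}) removes the factorials, and with them Stirling's formula. The intermediate points in (\ref{key}) are smaller than $1$, so the formula that gives the limit also controls the tails. Lastly, $F$ enters only through the bounded factor $\varphi(t_k)$, where pointwise convergence is enough. For this reason no continuity of $f$ is needed, and $F$ may be arbitrary away from the two quantiles. Like the original proof, ours gives no rate of convergence.

\end{document}
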